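# Finite Duality in MIP by Gomory Cuts

Claude

*Autonomous unpublished manuscript*

## When Finitely Many Price Functions Serve Every Right Hand Side

**Abstract**

An optimal price function solves the dual of a mixed integer program (MIP) for one right hand side and bounds the optimal value for all the others. This paper asks when finitely many price functions, composed from Gomory's mixed integer rounding function and rounding down, include an optimal one for every feasible right hand side. The matrices and the objective are rational, and the linear relaxation has a bounded objective. For pure integer programs such a family is known to exist always.

For mixed programs the answer changes between three and four. With at most three integer variables, or at most three constraints, a finite family exists whenever the objective vector of the integer variables avoids finitely many hyperplanes. With four or more of each, there is an open set of data on which no finite family exists, even if branch-and-cut price functions are admitted.

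For programs with complete recourse an exact criterion is given. For generic objectives it says that a finite family exists as soon as each right hand side has an optimal function of this kind. An example with two integer variables shows that this implication fails without genericity.

## 1 Introduction

Wolsey (1981a) described the price functions generated by algorithms for pure integer programming (IP). Pachkova (2005) did the same for the cutting plane, branch-and-bound and branch-and-cut methods in MIP. These functions belong to one right hand side and presuppose that the algorithm terminates. Sensitivity analysis calls for more, namely a fixed list of price functions that covers all right hand sides. In linear programming (LP) the dual vertices form such a list. In IP one is provided by Wolsey (1981b) and Blair and Jeroslow (1982). This text asks when the cutting plane and branch-and-cut price functions of MIP provide one.

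Earlier work treats neighbouring questions. Blair and Jeroslow (1984) and Blair (1995) give formulas for the MIP value function, but these are not assembled from cuts. For a fixed right hand side, Nemhauser and Wolsey (1990) show that mixed integer rounding suffices in the 0-1 case, and Cook et al. (1990) show that it can fail with two general integer variables. The inequalities that it reaches were characterized in increasing generality by Dey and Louveaux (2011), Basu et al. (2012) and Del Pia (2012). Becu et al. (2024) let the right hand side vary and obtain finite lists of multipliers for one round of cuts. None of these results decides whether finitely many functions can be optimal everywhere. As will be seen, it is not enough that each right hand side can be solved by cuts.

The main results are Theorems 3.2 and 3.3. For rational programs with a generic objective, the IP theorem extends to MIP if there are at most three integer variables or at most three constraints. From four of each on it fails on an open set of data, and branching does not repair it. Theorem 3.1 gives the exact criterion under complete recourse, and Corollary 3.1 covers mixed 0-1 programs with any rational objective. The threshold comes from Howe's theorem on lattice polytopes, whose connection with generic integer programs is due to Scarf (1985).

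## 2 MIP Problems

We consider the family of programs

$$z(b)=\max\{cx+dy:\ Ax+By\le b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+\},\qquad b\in\mathbb R^k. \tag{1}$$

Throughout, $A,B,c,d$ are rational, and some $\pi\ge0$ satisfies $\pi A\ge c$ and $\pi B\ge d$. The vector $b$ is real. It is called feasible if (1) has a feasible solution. For real $x$ put

$$f(b,x)=cx+\max\{dy:\ By\le b-Ax,\ y\ge0\}.$$

This function is concave in $x$.

Let $\pi^i$, $i\in I_1$, be the vertices of $\Pi=\{\pi\ge0:\pi B\ge d\}$. Let $\rho^i$ generate the extreme rays of $\Pi$, scaled so that $\rho^i$ and $\rho^iA$ are integral. By LP duality, $z(b)$ is the maximum of $\zeta$ over $(x,\zeta)\in\mathbb Z^n\times\mathbb R$ subject to

$$(\pi^iA-c)x+\zeta\le\pi^ib,\qquad \rho^iAx\le\lfloor\rho^ib\rfloor,\qquad -x\le0 .$$

Index the last two groups of rows by $I_0$, and write the whole system as

$$a^ix+e_i\zeta\le u_i(b),\qquad i\in I=I_1\cup I_0. \tag{2}$$

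Here $e_i=1$ on $I_1$ and $e_i=0$ on $I_0$. The maximum is attained for feasible $b$, because each set $a^i\mathbb Z^n$ is discrete. The set of optimal $x$ is denoted by $X(b)$.

The program has *complete recourse* if $By\le q$, $y\ge0$ is solvable for every $q$, that is, if $\Pi$ is bounded. Then $I_0$ contains only the sign constraints, and $f(b,x)=\min_{i\in I_1}(\pi^ib-a^ix)$.

## 3 Mixed Integer Duality for All Right Hand Sides

A *price function* is a nondecreasing $F:\mathbb R^k\to\mathbb R$ with

$$F(Ax+By)\ge cx+dy\qquad\text{for all }x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+ .$$

It satisfies $F\ge z$, and it is *optimal at* $b$ if $F(b)=z(b)$. A *price system* is a set of price functions that contains an optimal one for every feasible $b$. Thus a finite price system expresses $z$ as a finite minimum.

The existence of such a system depends on how the optimal solutions lie in the lattice. A nonempty set $S\subseteq\mathbb Z^n$ has *width one* if, for some $w\in\mathbb Z^n$, the values of $wx$ on $S$ are exactly two consecutive integers. Otherwise $S$ is called *rigid*. Single points are rigid. The barycentre of a finite set $S$ is written $x_S$. Three facts will be used.

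1. The vertex set of a lattice polygon without interior lattice points has width one, unless the polygon is unimodularly equivalent to the triangle with vertices $(0,0),(2,0),(0,2)$. See Rabinowitz (1989).
2. If a lattice polytope of dimension 1, 2 or 3 contains no lattice points except its vertices, then its vertex set has width one. In dimension 3 this is Howe's theorem, see Scarf (1985). Dimension 2 follows from fact 1, and dimension 1 is clear. The ambient dimension is irrelevant, since integral linear forms on the lattice of a rational subspace extend to $\mathbb Z^n$.
3. Every rigid set $S$ contains a finite rigid set with the same affine hull. To see this, take an affine basis $S_0\subseteq S$. Up to additive constants, only finitely many forms on $\operatorname{aff}S$ give $S_0$ width one. For each of them add a point of $S$ at which it takes a third value.

### 3.1 Cutting Plane Framework

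For $0<\alpha<1$ the mixed integer rounding function is

$$F_\alpha(t)=\lfloor t\rfloor+\max\Big\{0,\frac{t-\lfloor t\rfloor-\alpha}{1-\alpha}\Big\}=\max_{l\in\mathbb Z}\min\Big\{l,\frac{t-\alpha l}{1-\alpha}\Big\}.$$

It is convenient to use it with two arguments. For $\lambda,\mu>0$ and $\alpha=\lambda/(\lambda+\mu)$ let

$$M_{\lambda,\mu}(s,t)=\max_{l\in\mathbb Z}\min\{s-\lambda l,\ t+\mu l\}=t+\mu F_\alpha\Big(\frac{s-t}{\lambda+\mu}\Big). \tag{3}$$

The Gomory cut function with multipliers $v=v^+-v^-$, as written in Pachkova (2005), is $M_{\alpha,1-\alpha}(v^+q,v^-q)/(1-\alpha)$.

Let $\mathfrak G$ be the smallest class that contains the coordinate functions and is closed under nonnegative linear combinations and the operations $M_{\lambda,\mu}$. The parameters are not required to come from a simplex tableau. Let $\mathfrak G^+$ be the class obtained when $H\mapsto\lfloor H\rfloor$ is allowed as well. A price function in $\mathfrak G^+$ is a *Gomory price function*, and a *Gomory price system* consists of such functions.

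The function $M_{\lambda,\mu}$ is nondecreasing, superadditive and Lipschitz, and it equals $\min\{s,t\}$ near the origin. Hence all members of $\mathfrak G^+$ are nondecreasing and superadditive and vanish at $0$. The members of $\mathfrak G$ are also Lipschitz and have finite directional derivatives $\overline H(q)=\lim_{\epsilon\searrow0}H(\epsilon q)/\epsilon$. Rounding down is admitted because $z$ can have jumps. The first lemma gives two situations where it adds nothing.

**Lemma 3.1** *a) For $H\in\mathfrak G^+$ and any $b$ there is $H'\in\mathfrak G$ with $H'\ge H$ and $H'(b)=H(b)$.*

*b) Under complete recourse every Gomory price function belongs to $\mathfrak G$.*

**Proof**

a) Replace each rounding by $F_\alpha$, where $\alpha$ is at least the fractional part of its argument at $b$.

b) Say that $H$ jumps if $\lim_{\epsilon\searrow0}H(-\epsilon\mathbf 1)<0$. We claim that every $H\in\mathfrak G^+$ jumps or belongs to $\mathfrak G$. A jump survives addition, multiplication by a positive number and rounding down. It survives $M_{\lambda,\mu}$, because $M_{\lambda,\mu}(s,t)\le\max\{\min\{s,t\},-\lambda,-\mu\}$ for $s,t\le0$. Moreover $\lfloor H\rfloor$ jumps unless $H(-\epsilon\mathbf 1)=0$ for some $\epsilon>0$. In that case superadditivity and monotonicity give $H\ge0$, and $H(q)+H(-q)\le0$ gives $H=0$. The claim follows by induction.

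A price function is at least $f(q,0)=\min_i\pi^iq$, so it does not jump. $\square$

#### 3.1.1 Local Duality in Cutting Plane Framework

Fix $J\subseteq I$ and $u\in\mathbb R^J$, and suppose that the system

$$a^ix+e_i\zeta\le u_i\quad(i\in J),\qquad (x,\zeta)\in\mathbb Z^n\times\mathbb R, \tag{4}$$

is feasible. Let $T(x,\zeta)$ be its vector of left hand sides. A function $H\in\mathfrak G$ on $\mathbb R^J$ has *type* $(a,e)$ if

$$H(q+T(x,\zeta))=H(q)+ax+e\zeta\qquad\text{for all }q\in\mathbb R^J,\ x\in\mathbb Z^n,\ \zeta\in\mathbb R.$$

In that case $ax+e\zeta\le H(u)$ is valid for (4), whatever $u$ is. The $i$'th coordinate has type $(a^i,e_i)$, and types combine linearly. For $w\in\mathbb Z^n$, shifting $l$ by $wx$ in (3) gives the following rule:

$$H_1\text{ of type }(a+\lambda w,e),\ \ H_2\text{ of type }(a-\mu w,e)\ \Longrightarrow\ M_{\lambda,\mu}(H_1,H_2)\text{ of type }(a,e). \tag{5}$$

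If $H$ has type $(0,1)$, then $b\mapsto H((u_i(b))_{i\in J})$ is a Gomory price function for (1).

Now let $a\in\mathbb Q^n$ be such that $ax+\zeta$ has a finite maximum $\gamma$ over (4). The next lemma is a functional form of the convergence theorems of Owen and Mehrotra (2001) and Del Pia and Weismantel (2012).

**Lemma 3.2** *For every $\gamma'>\gamma$ there is a function $H$ of type $(a,1)$ with $H(u)<\gamma'$.*

**Proof**

Some linear function has type $(a,1)$. Otherwise Farkas' lemma would give an integral recession direction of (4) that increases the objective.

The system $(a^i-e_ia)x\le u_i-e_i\gamma'$, $i\in J$, has no integer solution. This remains true when its right hand sides are raised slightly to rational numbers. By the Chvátal–Schrijver theorem (Schrijver (1986), Corollary 23.2b), the inequality $0x\le-1$ can then be derived in finitely many steps. Each step takes a nonnegative rational combination, or rounds down the right hand side of an inequality with integral coefficients.

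We claim that each inequality $gx\le\beta$ of this derivation has a number $\kappa\ge0$ with the following property. For every $H$ of type $(a,1)$ with $H(u)\ge\gamma'$, there is $H'$ of type $(g+\kappa a,\kappa)$ with

$$H'(u)\le\beta+\kappa H(u).$$

For the $i$'th initial row take the $i$'th coordinate and $\kappa=e_i$. The property passes to nonnegative combinations. For a rounding step choose a rational $\alpha\in(0,1)$ with $F_\alpha(\beta)=\lfloor\beta\rfloor$. By (3) and (5), the function $M_{\alpha,1-\alpha}(H',\kappa H)/(1-\alpha)$ serves for $gx\le\lfloor\beta\rfloor$ with the number $\kappa/(1-\alpha)$. This proves the claim.

For the last inequality we have $\kappa>0$, because (4) is feasible. Then $H'/\kappa$ has type $(a,1)$, and its value at $u$ is at most $H(u)-1/\kappa$. Since $\kappa$ does not depend on $H$, finitely many repetitions bring the value below $\gamma'$. $\square$

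Let $X$ be the set of those $x$ for which $(x,\gamma-ax)$ satisfies (4). For $S\subseteq X$ let $J(S)$ be the set of rows in $J\cap I_1$ that are tight at all the points $(x,\gamma-ax)$, $x\in S$. For $\epsilon\in\mathbb R^J$ define

$$R(\epsilon)=\max_{S\subseteq X\text{ finite and rigid}}\ \min_{i\in J(S)}\epsilon_i .$$

The following lemma is the central construction. It produces one finite family that works in a whole neighbourhood of $u$.

**Lemma 3.3** *Suppose that $J(S)\ne\emptyset$ for every finite rigid $S\subseteq X$. Then there is a finite set $\mathcal H$ of functions of type $(a,1)$ such that*

$$\min_{H\in\mathcal H}H(u+\epsilon)\le\gamma+R(\epsilon)\qquad\text{for all sufficiently small }\epsilon .$$

**Proof**

The relaxation of (4) is a polytope plus a cone with integral generators. Hence the feasible set of (4) is a finite union of polytopes plus the nonnegative integer combinations of these generators, and its convex hull is a polyhedron. This is the argument of Meyer (1974), and it does not need $u$ to be rational. Consequently, if $wx$ is bounded on $X$ and $\eta>0$ is small, the maximizers of $(a+\eta w)x+\zeta$ are those maximizers of $ax+\zeta$ at which $wx$ is largest.

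We use induction on the dimension of $X$, for all $a$ at once. Case a) includes dimension zero.

a) Suppose that $X$ is rigid. By fact 3, $J(X)=J(S)$ for some finite rigid $S$. It therefore suffices to find, for each $i\in J(X)$, a function $H$ of type $(a,1)$ with $H(u+\epsilon)\le\gamma+\epsilon_i$ for small $\epsilon$.

If $a^i=a$, take the $i$'th coordinate. Otherwise write $a^i=a+\lambda w$ with $w\in\mathbb Z^n$ and $\lambda>0$. Since row $i$ is tight on $X$, the form $wx$ has a constant integer value $p$ there, and $u_i=\gamma+\lambda p$. For a small rational $\eta>0$ the maximum of $(a-\eta w)x+\zeta$ is $\gamma-\eta p$. Lemma 3.2 gives $H_2$ of type $(a-\eta w,1)$ with $H_2(u)<\gamma-\eta p+\eta/2$.

The function $H(q)=M_{\lambda,\eta}(q_i,H_2(q))$ has type $(a,1)$. In (3) use the first term for $l\ge p$ and the second for $l\le p-1$. This gives

$$H(u+\epsilon)\le\max\{\gamma+\epsilon_i,\ H_2(u+\epsilon)+\eta(p-1)\}.$$

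At $\epsilon=0$ the second entry is below $\gamma-\eta/2$. By continuity the maximum equals $\gamma+\epsilon_i$ for small $\epsilon$.

b) Suppose that $wx$ takes exactly the values $p$ and $p+1$ on $X$. For a small rational $\eta>0$, the objectives $(a+\eta w)x+\zeta$ and $(a-\eta w)x+\zeta$ have the maxima $\gamma+\eta(p+1)$ and $\gamma-\eta p$. Their optimal sets are the two layers of $X$. These have smaller dimension, and their rigid subsets keep the same sets $J(S)$.

Induction gives finite families $\mathcal H_1$ and $\mathcal H_2$ of the types $(a+\eta w,1)$ and $(a-\eta w,1)$. For $H_1\in\mathcal H_1$ and $H_2\in\mathcal H_2$, the function $M_{\eta,\eta}(H_1,H_2)$ has type $(a,1)$, and

$$M_{\eta,\eta}(H_1,H_2)\le\max\{H_1-\eta(p+1),\ H_2+\eta p\}.$$

For every small $\epsilon$, some pair makes the right hand side at most $\gamma+R(\epsilon)$ at $u+\epsilon$. $\square$

#### 3.1.2 An Obstruction in Cutting Plane Framework

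We return to the variables of (1). For $H\in\mathfrak G$ let

$$C_H(x,y)=\sum_jH(A_{.j})x_j+\sum_j\overline H(B_{.j})y_j .$$

By superadditivity and monotonicity, the cut $C_H(x,y)\le H(b)$ is valid for (1). If $H$ is a price function, then $C_H(x,y)\ge cx+dy$ for all real $x,y\ge0$.

The next lemma says that a fixed cut removes nothing near the middle of a rigid set. For an unchanged right hand side this is the argument of Cook et al. (1990) and Basu et al. (2012). Neither rationality nor complete recourse is used.

**Lemma 3.4** *Let $S\subseteq X(b)$ be finite and rigid. Choose an optimal solution $(x,y)$ for each $x\in S$, and let $W$ be the convex hull of these solutions.*

*a) Let $H\in\mathfrak G$, and let $(x,y)$ lie in the relative interior of $W$. If $\hat y$ and $\hat b$ are sufficiently small and $(x,y+\hat y)$ is feasible for the LP relaxation at $b+\hat b$, then $C_H(x,y+\hat y)\le H(b+\hat b)$.*

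*b) If $f(b,x_S)>z(b)$, then no Gomory price function is optimal at $b$.*

**Proof**

a) We use induction on the construction of $H$, for all relative interior points at once. The claim holds for coordinates and passes to nonnegative combinations.

Let $H=M_{\lambda,\mu}(H_1,H_2)$. Let $w_j$ be an integer $l$ attaining the maximum (3) that defines $H(A_{.j})$. Since $\overline H=\min\{\overline H_1,\overline H_2\}$, we have on the nonnegative orthant

$$C_H\le\min\{C_{H_1}-\lambda wx,\ C_{H_2}+\mu wx\}.$$

By rigidity, $wx$ is constant on $S$ or varies there by at least 2. Hence some relative interior point $(x',y')$ of $W$ has $wx'\in\mathbb Z$. At this point the claim follows from the induction hypothesis by taking $l=wx'$ in (3).

Let $(x,y)$ be any other relative interior point. We have $C_H\le H(b)$ on $W$. If the inequality is strict at $(x,y)$, the claim follows by continuity. Otherwise $C_H$ is constant on $W$. The same LP constraints are tight at $(x,y)$ and at $(x',y')$. A small perturbation $(\hat y,\hat b)$ that is feasible at the first point is therefore feasible at the second, and

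$$C_H(x,y+\hat y)=C_H(x',y'+\hat y)\le H(b+\hat b).$$

b) By Lemma 3.1 a) it suffices to consider a price function $F\in\mathfrak G$. The barycentre $(x_S,y_S)$ of the chosen solutions has objective value $z(b)$. Since $f(b,x_S)>z(b)$, there are arbitrarily small feasible changes $\hat y$ with $d\hat y>0$. Part a) with $\hat b=0$ gives $F(b)\ge C_F(x_S,y_S+\hat y)>z(b)$. $\square$

### 3.2 Parametric Framework

The set of right hand sides is not compact, so Lemma 3.3 cannot be applied to it directly. We compactify the slacks instead.

Let $\Omega$ be a set of feasible right hand sides. For $b\in\Omega$ choose $x^b\in X(b)$ and put

$$\sigma_i(b)=u_i(b)-a^ix^b-e_iz(b)\ge0,\qquad i\in I.$$

The system $a^ix+e_i\zeta\le\sigma_i(b)$ is a translate of (2), and the maximum of $\zeta$ over it is $0$.

Let $\Sigma$ be the closure of $\{\sigma(b):b\in\Omega\}$ in the compact space $[0,\infty]^I$. The *limit system* of $\sigma\in\Sigma$ is (4) with $J=\{i:\sigma_i<\infty\}$ and $u=(\sigma_i)_{i\in J}$. Write $\epsilon(b)=(\sigma_i(b)-\sigma_i)_{i\in J}$. We say that $b$ is *close to* $\sigma$ if $\sigma(b)$ lies in a sufficiently small neighbourhood of $\sigma$. Slacks in $I_0$ are integers, so $\epsilon(b)$ then vanishes on $J\cap I_0$.

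The maximum of $\zeta$ over the limit system is also $0$. Indeed $(0,0)$ is feasible. If $(x,\zeta)$ were feasible with $\zeta>0$, then $(x,\zeta/2)$ would be feasible for $\sigma(b)$ when $b$ is close to $\sigma$.

We use $X$, $J(S)$ and $R$ for the limit system, with $a=0$ and $\gamma=0$. Each set $J(x)=J(\{x\})$, $x\in X$, is nonempty. Put

$$r(\epsilon)=\max_{x\in X}\min_{i\in J(x)}\epsilon_i .$$

Then

$$r(\epsilon(b))\le0\qquad\text{for $b$ close to }\sigma. \tag{6}$$

To see this, choose one $x$ for each of the finitely many possible sets $J(x)$. If $b$ is close to $\sigma$ and $\epsilon(b)$ is positive on $J(x)$ for a chosen $x$, then $(x,\zeta)$ is feasible for $\sigma(b)$ with some $\zeta>0$. This is impossible.

**Lemma 3.5** *Suppose that for every $\sigma\in\Sigma$ we have $J(S)\ne\emptyset$ for all finite rigid $S\subseteq X$, and $R(\epsilon(b))\le0$ for $b$ close to $\sigma$. Then finitely many Gomory price functions include an optimal one for each $b\in\Omega$. The hypothesis holds in particular if, in every limit system, all finite rigid subsets of $X$ are single points.*

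**Proof**

Apply Lemma 3.3 to the limit system of $\sigma$. Each $H\in\mathcal H$ has type $(0,1)$ and defines a Gomory price function. Its value at $b\in\Omega$ is

$$H\big((u_i(b))_{i\in J}\big)=z(b)+H\big(u+\epsilon(b)\big).$$

For $b$ close to $\sigma$, one of these values is at most $z(b)+R(\epsilon(b))\le z(b)$. Finitely many of the corresponding neighbourhoods cover $\Sigma$. In the special case $R=r$, and (6) applies. $\square$

A first consequence makes the 0-1 result of Nemhauser and Wolsey (1990) uniform in the right hand side.

**Corollary 3.1** *Suppose that (1) contains the rows $x_j\le1$, $j=1,\dots,n$. Then finitely many Gomory price functions include an optimal one for every feasible choice of the remaining right hand sides.*

**Proof**

The unit vectors of these rows generate extreme rays of $\Pi$, so both bounds on $x_j$ occur in (2). Their slacks are bounded, so both remain in every limit system. Each coordinate therefore takes at most two consecutive values on $X$, and rigid subsets are single points. $\square$

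#### 3.2.1 Finite Duality under Complete Recourse

Part a) of the next theorem is in essence the criterion of Del Pia (2012) for finite split rank, and is included for comparison. Part b) shows what a finite price system requires in addition.

**Theorem 3.1** *Let (1) have complete recourse.*

*a) Some Gomory price function is optimal at $b$ if and only if $f(b,x_S)\le z(b)$ for every finite rigid $S\subseteq X(b)$.*

*b) A finite Gomory price system exists if and only if, for every $b$ and every finite rigid $S\subseteq X(b)$,*

$$f(q,x_S)\le z(q)\qquad\text{for all $q$ in some neighbourhood of }b. \tag{7}$$

**Proof**

a) Necessity is Lemma 3.4 b). Conversely, if $f(b,x_S)\le z(b)$, then a row of $I_1$ is tight at $(x_S,z(b))$, and hence at $(x,z(b))$ for all $x\in S$. Apply Lemma 3.3 to (2) with $a=0$ and $\epsilon=0$.

b) Suppose first that a finite system exists. Its members lie in $\mathfrak G$ by Lemma 3.1 b). Let $(x_S,y_S)$ be as in the proof of Lemma 3.4. By part a), $y_S$ is optimal for the LP defining $f(b,x_S)$. When the right hand side of a solvable LP changes by $\hat b$ and the LP stays solvable, each optimal solution is within $O(\|\hat b\|)$ of a new one (Schrijver (1986), Theorem 10.5). Lemma 3.4 a) therefore gives $F(b+\hat b)\ge f(b+\hat b,x_S)$ for each member $F$ and all small $\hat b$. Taking the minimum over the finitely many members gives (7).

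Now assume (7). We verify the hypothesis of Lemma 3.5 for $\Omega=\mathbb R^k$. Fix $\sigma\in\Sigma$ and a finite rigid $S\subseteq X$, and put $J_1=J\cap I_1$. For $i\in I_1$ we have

$$\sigma_i(b)=\pi^i(b-Ax^b)-(z(b)-cx^b). \tag{8}$$

So the $J_1$-parts of all $\sigma(b)$, and hence of $\sigma$ and of all $\epsilon(b)$, lie in the linear space

$$L=\{(\pi^iq-\theta)_{i\in J_1}:\ q\in\mathbb R^k,\ \theta\in\mathbb R\}.$$

Extend the vectors of $L$ by zeros on $J\cap I_0$. Choose linear maps $q(\cdot)$ and $\theta(\cdot)$ on $L$ with $\pi^iq(\epsilon)-\theta(\epsilon)=\epsilon_i$ for $i\in J_1$.

We first realize $S$ at an actual right hand side. Take $b'$ close to $\sigma$ and set

$$b^*=b'-q(\epsilon(b')),\qquad x^*=x^{b'},\qquad \zeta^*=z(b')-\theta(\epsilon(b')).$$

In system (2) for $b^*$, the slacks of $(x^*,\zeta^*)$ equal $\sigma_i$ on $J$. Outside $J$ they are as large as we wish. Choose $b'$ so that all points $(x^*+x,\zeta^*)$, $x\in S$, satisfy the rows outside $J$ strictly. The rows in $J$ alone already imply $\zeta\le\zeta^*$ for integer $x$. Thus $z(b^*)=\zeta^*$ and $x^*+S\subseteq X(b^*)$. The rows of $I_1$ that are tight at $(x^*+x_S,\zeta^*)$ are exactly those of $J(S)$. So (7) at $b^*$ gives $J(S)\neq\emptyset$.

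Next let $\epsilon\in L$ be small, and put $q=b^*+q(\epsilon)$. Then

$$f(q,x^*+x_S)=\zeta^*+\theta(\epsilon)+\min_{i\in J(S)}\epsilon_i .$$

On the other hand, $z(q)-\zeta^*-\theta(\epsilon)$ is at most the optimum of the limit system with right hand side $u+\epsilon$. In that system a point $x\in X$ has value at most $r(\epsilon)$. An integer point $x\notin X$ that satisfies the rows of $J\cap I_0$ has $\sigma_i-a^ix<0$ for some $i\in J_1$. By discreteness these negative numbers are bounded away from $0$, so such points also have value at most $r(\epsilon)$ when $\epsilon$ is small.

Condition (7) now gives $\min_{i\in J(S)}\epsilon_i\le r(\epsilon)$ for small $\epsilon\in L$, and by homogeneity for all $\epsilon\in L$. Hence $R\le r$ on $L$, and (6) completes the verification. $\square$

The two conditions of the theorem are not equivalent.

**Example 3.1** *The program*

$$\begin{array}{rl}\max&-y_1-y_2\\ s.t.&-x_1-y_1-y_2\le b_1\\ &-x_2-y_1\le b_2\\ &x_1+x_2-y_2\le b_3\\ &x\in\mathbb Z^2_+,\ y\in\mathbb R^2_+\end{array}$$

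*has an optimal Gomory price function at every $b\in\mathbb R^3$, but no finite Gomory price system.*

**Proof**

The program has complete recourse. With $s_1=b_1+x_1$, $s_2=b_2+x_2$ and $s_3=b_3-x_1-x_2$, we have

$$f(b,x)=\min\{0,\ s_1,\ s_2,\ s_3,\ s_2+s_3\}.$$

Suppose that $f(b,x_S)>z(b)$ for a finite rigid $S\subseteq X(b)$. Then $z(b)<0$. By concavity $f(b,\cdot)>z(b)$ on the relative interior of $\operatorname{conv}S$, which thus contains no lattice point. By rigidity and fact 1, $\operatorname{conv}S$ is a triangle whose edges have integral midpoints.

These midpoints are optimal. So along each edge one of the five affine functions equals $z(b)$. This function exceeds $z(b)$ at $x_S$, so its gradient is an inner normal of the edge. Only the gradients of $s_1,s_2,s_3$ can be the three inner normals of a triangle. At the vertex where $s_2=s_3=z(b)$, we get $f\le2z(b)<z(b)$, a contradiction. Theorem 3.1 a) gives the first assertion.

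For $b=(0,0,2)$, the rigid set $S=\{(0,0),(2,0),(0,2)\}$ lies in $X(b)$. For $q=b-\epsilon\mathbf 1$ with small $\epsilon>0$, we have $f(q,x_S)=0$ and $z(q)\le-\epsilon$. So (7) fails. $\square$

#### 3.2.2 Finite Duality for Generic Objectives

Let $\delta$ be the dimension of the convex hull of the vertices of $\Pi$. Clearly $\delta\le k$.

**Theorem 3.2** *Given $A$, $B$ and $d$, there are finitely many affine hyperplanes in $\mathbb R^n$ such that the following holds for every $c$ that avoids them and satisfies the assumptions of Section 2.*

*a) If $\min\{n,\delta\}\le3$, then (1) has a finite Gomory price system. In particular this is so if $n\le3$ or $k\le3$.*

*b) If (1) has complete recourse, with $n$ and $k$ arbitrary, then a finite Gomory price system exists if and only if every $b$ has an optimal Gomory price function.*

**Proof**

Let $\Omega$ consist of all feasible right hand sides, and consider any limit system. We exclude three finite families of hyperplanes, none of which depends on that system.

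First we bound the diameter of $X$, by the cone argument of Cook et al. (1986). In the variables $x$ and $\theta=\zeta-cx$, the matrix $E$ of (2) does not depend on $c$. For each choice of signs, take finitely many integral generators $g=(g^x,g^\theta)$ of the cone $\{\xi:\pm E_i\xi\ge0,\ i\in I\}$. Exclude the hyperplanes $cg^x+g^\theta=0$ with $g^x\ne0$, and let $\Delta=(n+1)\max\|g\|_\infty$.

For $x,x'\in X$ put $\xi=(x,-cx)$ and $\xi'=(x',-cx')$. Then $\xi'-\xi$ is a nonnegative combination of at most $n+1$ generators of one cone. Suppose that $g$ has coefficient at least 1. In each row, the values at $\xi+g$ and $\xi'-g$ lie between those at $\xi$ and $\xi'$. So both points are feasible for the limit system, and both have $\zeta\le0$. This forces $cg^x+g^\theta=0$, and hence $g^x=0$. It follows that $\|x-x'\|_\infty\le\Delta$. Since $0\in X$, we have $X\subseteq[-\Delta,\Delta]^n$.

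Second, exclude the hyperplanes $(\pi^iA-c)h=0$ for $i\in I_1$ and nonzero $h\in\mathbb Z^n$ with $\|h\|_\infty\le\Delta$. Then

$$J(x)\cap J(x')=\emptyset\qquad\text{for distinct }x,x'\in X. \tag{9}$$

Thus each $x\in X$ is the only maximizer over $X$ of a row $a^i$, $i\in J(x)$, and is a vertex of $\operatorname{conv}X$. Since $X$ is the set of all integer points of a polyhedron, $\operatorname{conv}X$ contains no lattice points except its vertices. The same follows for $\operatorname{conv}S$, $S\subseteq X$.

Third, we arrange that $\dim X\le\delta$. For every tuple $i_0,\dots,i_{\delta+1}$ from $I_1$, fix $\lambda\ne0$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\pi^{i_j}=0$. For all affinely independent integer points $x^0,\dots,x^{\delta+1}$ of $[-\Delta,\Delta]^n$, exclude

$$c\sum_j\lambda_jx^j=\sum_j\lambda_j\pi^{i_j}Ax^j. \tag{10}$$

This is a hyperplane, because $\sum_j\lambda_jx^j\neq0$. Suppose that $X$ contained such points, and choose $i_j\in J(x^j)$. Then $(\pi^{i_j}A-c)x^j=\sigma_{i_j}$. Passing to the limit in (8), which holds without complete recourse, gives $\sum_j\lambda_j\sigma_{i_j}=0$. Together these equations imply (10), a contradiction.

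a) Now $\dim X\le\min\{n,\delta\}\le3$. By fact 2, every subset of $X$ with at least two points has width one. Lemma 3.5 gives the result.

b) Suppose that every $b$ has an optimal Gomory price function, and let $S\subseteq X(b)$ be finite and rigid. By Theorem 3.1 a), one row of $I_1$ is tight at $(x,z(b))$ for all $x\in S$. By (9) for $\sigma=\sigma(b)$, the set $S$ is a single point. Then (7) is trivial, and Theorem 3.1 b) applies. The converse is immediate. $\square$

Example 3.1 shows that genericity cannot be omitted from either part.

### 3.3 Finite Duality in Branch-and-Cut Framework

Let finitely many polyhedra $X_t=\{x:D^tx\le h^t\}$ cover $\mathbb Z^n_+$. Let $H_t$ be a Gomory price function for the program obtained from (1) by adding the rows $D^tx\le h^t$. Then

$$F(q)=\max_tH_t(q,h^t)$$

is a price function for (1), which we call a *branch-and-cut price function*. The functions constructed in Pachkova (2005) are the case where the $X_t$ are boxes and $H_t$ is linear in its second argument. The present definition also allows general disjunctions and cuts that use the branching constraints.

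The last theorem shows that the number three in Theorem 3.2 cannot be raised, even for this larger class and even if all the data are perturbed.

**Theorem 3.3** *For all $n\ge4$ and $k\ge4$ there are $m$ and a nonempty open set of data $(A,B,c,d)$ with the following property. Every rational program in this set satisfies the assumptions of Section 2 and has complete recourse, and*

*a) at some $b$ no Gomory price function is optimal,*

*b) no finite set of branch-and-cut price functions is a price system.*

**Proof**

In dimension four there are lattice simplices of width greater than one that contain no lattice points except their vertices, see Haase and Ziegler (2000). We verify one directly. Let $V$ consist of $v^0=(2,2,3,5)$ and the unit vectors $v^1,\dots,v^4$. The barycentric coordinates of $x\in\mathbb R^4$ are

$$\beta_0=\frac{x_1+x_2+x_3+x_4-1}{11},\qquad \beta_j=x_j-v^0_j\beta_0\quad(j=1,\dots,4).$$

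A lattice point of $\operatorname{conv}V$ with $\beta_0=l/11$ satisfies $l+1\ge\sum_j\lceil v^0_jl/11\rceil$. For $l=1,\dots,10$ the sum equals $4,4,5,6,7,9,10,11,12,12$, which is too large. The values $l=0$ and $l=11$ give only vertices. Hence every lattice point outside $V$ has some $\beta_j\le-1/11$.

Suppose that $w\in\mathbb Z^4$ and $wv^j=p+\tau_j$, with all $\tau_j\in\{0,1\}$. Then $2\tau_1+2\tau_2+3\tau_3+5\tau_4\equiv\tau_0\pmod{11}$. The sum on the left is never $1$ or $11$. So it is $0$ or $12$, and all $\tau_j$ are equal. Thus $V$ is rigid.

We now build a program in which $V$ is the optimal set. Let $o$ be the barycentre of $V$. Define linear forms $t_0,\dots,t_4$ by $t_j(x-o)=5\beta_j(x)-1$. Their only linear relation is $\sum_jt_j=0$. Put

$$N(x)=\max_j\max\{t_j(x),\,-3t_j(x)\}.$$

This function is positive for $x\neq0$. We have $N(v^j-o)=4$, attained only by the term $t_j$. At all other lattice points $N(x-o)\ge48/11>4$.

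Write $x=(x',x'')$ with $x'\in\mathbb R^4$. Let $A$ have the $4\times4$ identity in its upper left corner and zeros elsewhere. Let $c=(c',-1,\dots,-1)$, with a rational $c'$ so large that the full-dimensional polytope

$$\Pi=\big(c'+\operatorname{conv}\{t_j,-3t_j:\ j=0,\dots,4\}\big)\times[0,1]^{k-4}$$

lies in $\mathbb R^k_+$. Let $\pi B\ge d$ be its facet description. For $b=(b',0)$ we obtain

$$f(b,x)=c'b'-N(x'-b')-\sum_jx''_j .$$

Identify $\mathbb R^4$ with the subspace $x''=0$, and let $b'$ range over a small closed ball $U$ around $o$. Then

$$f(b,v^j)-f(b,v^0)=(t_j-t_0)(b'-o),\qquad j=1,\dots,4, \tag{11}$$

and the right hand sides form an invertible linear map of $b'-o$.

Next perturb all the data slightly. The polytope $\Pi$ is bounded and has a strictly feasible point, so it stays bounded and changes continuously. Hence complete recourse persists, and for $b'\in U$ the function $f$ changes by at most $\eta(1+\|x\|)$, where $\eta$ tends to $0$ with the perturbation.

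The unperturbed $f$ tends to $-\infty$ at a linear rate on $\mathbb R^4\times\mathbb R_+^{n-4}$. So if $U$ and $\eta$ are small, the perturbed program has these properties for all $b'\in U$:

- The LP relaxation is bounded, which gives the dual feasibility assumed in Section 2.
- Each point of $V$ is better than every point of $(\mathbb Z^4\times\mathbb Z^{n-4}_+)\setminus V$.
- The point $o$ is better than each point of $V$.

The perturbed map (11) is continuous and uniformly close to the unperturbed one. For small enough $\eta$, Brouwer's theorem gives it a zero $b'\in U$. At this right hand side the five points of $V$ have the same value.

a) For this $b$ we have $X(b)=V$ and $f(b,o)>z(b)$. Apply Lemma 3.4 b).

b) For $g\in\mathbb Z^4_+$ we have $f(b+Ag,x+g)=f(b,x)+cg$. Hence $X(b+Ag)=V+g$, and the barycentre of this set has a value above $z(b+Ag)$.

Let finitely many branch-and-cut price functions be given, and restrict all their branching rows to $\mathbb R^4$. Choose a vector in $\mathbb Z^4_+$ that is orthogonal to none of the nonzero restricted rows, and let $g$ be a large multiple of it. Each branching row is then satisfied by all points of $V+g$ or by none. So each given function $F$ has a polyhedron $X_t$ that contains $V+g$. Lemma 3.4 b), applied to the program with the additional rows $D^tx\le h^t$, gives

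$$F(b+Ag)\ge H_t(b+Ag,h^t)>z(b+Ag).$$

Thus none of the given functions is optimal at $b+Ag$. $\square$

Branching can separate the five solutions at any one right hand side. A finite list of trees cannot separate all their translates.

## 4 Summary

For rational programs with a bounded relaxation and a generic objective, finitely many Gomory price functions describe the value function whenever there are at most three integer variables or at most three constraints. With four or more of each this fails on an open set of data, also for branch-and-cut price functions. Mixed 0-1 programs with fixed bounds have a finite family for every rational objective. Under complete recourse a finite system exists exactly when the barycentre of each finite rigid set of optimal solutions stays no better than the optimum at nearby right hand sides.

These are existence results. The compactness argument gives no bound on the number or the depth of the functions, and no claim is made that a particular pivoting rule generates them. Such bounds, and an exact criterion without complete recourse, remain open.
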